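\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Rp}{R^*_{\mathrm{pool}}}
\newcommand{\Rd}{R^*_{\mathrm{DI}}}
\newcommand{\Rf}{R^*_{\mathrm{full}}}
\newcommand{\RF}{R^*_{\mathrm{DI},\cF}}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hnu}{\widehat\nu}

\title{\textbf{Residual Posterior Drift Determines the Number of\\ Training Domains in Domain Generalization}}
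\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In domain generalization (DG), a learner sees $n$ labeled examples from each of $N$ random domains and is tested on a new domain. \citet{zhu} study the gap $\Delta$ between the best risk attainable with domain metadata and the risk $\Rf$ of an oracle that knows the test domain. In their work, this gap measures missing information.

We show that it also determines how many training domains are needed. For every nontrivial class of dimension $v$ and any fixed number of labels, the minimax excess risk is of order
\[
\sqrt{\frac{\Delta\,v}{N}}+\sqrt{\frac{\Rf\,v}{Nn}}+\frac vN \qquad (N\ge v),
\]
with no logarithmic factors. We also obtain the optimal dependence on the confidence level. One learner attains this rate for all $\Delta$, although $\Delta$ cannot be estimated from the data. The binary case with $n=1$ is the recently established optimal agnostic PAC bound, of which we obtain a new proof.
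\end{abstract}

\section{Introduction}

Domain generalization (DG) asks for a classifier that is trained on several domains and performs well on a domain that supplied no labels \citep{blanchard11}. A training set for DG has two sizes: the number $N$ of domains and the number $n$ of examples in each. Domains are usually the scarce resource, since recruiting an annotator or a hospital costs more than obtaining another label from one already recruited.

\citet{zhu} describe a DG problem through three Bayes risks, $\Rp\ge\Rd\ge\Rf$. These belong to classifiers that see, respectively, the input alone, the input with domain metadata, and the input with the domain itself. They bound the two gaps in this chain and show that the first is positive under posterior drift. Their results concern unlimited data. We ask what the same quantities say about finite data: \emph{which part of the risk must be paid for with domains, and which part can be paid for with examples?}

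The two standard routes to a finite-sample bound do not answer this question.
\begin{itemize}
\item Uniform convergence over domains gives a term of order $N^{-1/2}$ for every $n$, even when all domains have the same Bayes classifier \citep{blanchard21,gouk}.
\item The optimal agnostic learner of \citet{mqz}, given one example from each domain, has excess risk of order $\sqrt{L^*v/N}+v/N$, where $v$ is the VC dimension and $L^*$ is the best risk in the class. This charges all of $L^*$ to the number of domains.
\end{itemize}
We write $L^*=\Delta+\Rf$ and call $\Delta$ the \emph{residual drift}. For a well-specified class, it is the second gap $\Rd-\Rf$ of \citet{zhu}. We prove that the label noise $\Rf$ is averaged over all $Nn$ examples, whereas $\Delta$ is averaged only over the $N$ domains.

Our contributions are the following.
\begin{itemize}
\item A learner whose excess risk is governed by $\Delta+\Rf/n$ in place of $L^*$, with no logarithmic loss and no knowledge of either term (Theorem~\ref{thm:upper}). Up to the constant, this contains the main theorem of \citet{mqz} as the case $n=1$.
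\item A matching lower bound for every nontrivial class and all values of the two terms (Theorem~\ref{thm:lower}).
\item The order of the number of domains needed for excess risk $\varepsilon$. With enough examples per domain it is $v(\Delta+\varepsilon)/\varepsilon^2$, however noisy the labels are (Corollary~\ref{cor:domains}).
\item A comparison with domain-informed ERM, which attains the rate up to a logarithmic factor but cannot attain it exactly (Section~\ref{sec:erm}).
\end{itemize}

\section{Literature Review}

The two-stage sampling model is due to \citet{blanchard11}. Bounds on the average risk over domains have been proved for kernel methods \citep{blanchard21} and through Rademacher complexity \citep{gouk}. \citet{garg} show that grouping examples by domain can make learning computationally easier. \citet{dwork} characterize, up to polylogarithmic factors, the number of domains needed for a different goal, namely error below a threshold on most domains. \citet{hk} and \citet{hx} study tasks that share an optimal classifier, with a fixed target task. To our knowledge, no earlier work expresses the minimax rate of DG through the gap to $\Rf$.

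For iid binary classification, the lower bound $\sqrt{L^*v/N}+v/N$ is classical \citep[Chapter~14]{dgl}. \citet{hlz} showed that ERM does not attain it, and gave a learner that attains it except for a polylogarithmic factor in the second term. \citet{mqz} removed that factor using one-inclusion graphs. Their theorem is the closest result to ours. It compares the learner with the observed number of mistakes of the best hypothesis. In our setting the relevant mistakes are disagreements with each domain's Bayes classifier. These are unobserved, and label noise may produce far more mistakes than they do.

Our proof borrows several ideas. The overlap of independent hypotheses was bounded by \citet{maj3} and, with optimal confidence, by \citet{rz}; Lemma~\ref{lem:overlap} adapts the argument of the latter. Isolating a region of small mass and running ERM inside it is a strategy of \citet{hlz}. \citet{cohen} use multiplicative weights to cover the correct predictions of the best hypothesis, and our weighting step is a signed, self-tuning relative of theirs. Like \citet{mqz}, we finish by thresholding a score on held-out data.

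\section{Statistical Framework}

We use the framework of \citet{zhu}. A problem is a joint distribution of an input $X\in\mathcal X$, a label $Y\in\cY=\{1,\dots,K\}$, metadata $M\in\mathcal M$ and a domain $D$, such that
\begin{equation}\label{eq:ci}
P_{XY|D,M}=P_{XY|D}.
\end{equation}
To generate the training set, draw $(D_i,M_i)_{i\le N}$ iid, and then draw $(X_{ij},Y_{ij})_{j\le n}$ iid from $P_{XY|D=D_i}$. The learner sees the metadata and the examples, grouped by $i$. It does not see $D_i$.

Write $Z=(X,M)$ and $\cZ=\mathcal X\times\mathcal M$. The risk of $f:\cZ\to\cY$ is $R(f)=\PP(f(Z)\ne Y)$. For a class $\cF$ of such functions, let $\RF=\inf_{f\in\cF}R(f)$. The \emph{excess risk} of $f$ is $R(f)-\RF$. A learner may return a classifier outside $\cF$. \emph{Domain-informed ERM} (DI-ERM) returns a member of $\cF$ with the fewest training errors. If the functions in $\cF$ ignore $M$, this is pooling-ERM.

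\begin{definition}[Dimension]
The graph of $f$ is $\Gamma_f=\{(z,k):f(z)=k\}$. The dimension $v$ of $\cF$ is the VC dimension of $\{\Gamma_f:f\in\cF\}$.
\end{definition}

This is the usual graph dimension, which equals the VC dimension of $\cF$ when $K=2$. We assume $1\le v<\infty$. To avoid questions of measurability, we take $\cF$ countable and break ties by fixed enumerations. Throughout, $c$ and $C$ are positive constants depending only on $K$, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

\section{Bayes Risks and Residual Drift}

Let $\Rp$, $\Rd$ and $\Rf$ be the smallest error probabilities of functions of $X$, of $(X,M)$ and of $(X,D)$, respectively. Denote minimizers by $f^*_{\mathrm{pool}}$, $f^*_{\mathrm{DI}}$ and $f^*_{\mathrm{full}}$. Put $\eta_k=\PP(Y=k\mid X,D)$ and $\eta_*=\max_k\eta_k$. By \eqref{eq:ci},
\begin{equation}\label{eq:regret}
\Rf=\E[1-\eta_*],\qquad R(f)-\Rf=\E[\eta_*-\eta_{f(Z)}].
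\end{equation}

\begin{definition}[Residual Drift]
The residual drift of a problem relative to $\cF$ is
\[
\Delta:=\RF-\Rf=(\Rd-\Rf)+(\RF-\Rd).
\]
\end{definition}

The first summand is the cost of posterior drift that the input and metadata leave unexplained. It is the subject of Theorem~3 of \citet{zhu}. The second is the approximation error, which vanishes if $f^*_{\mathrm{DI}}\in\cF$.

To see why $\Delta$ should affect estimation, consider two nearly optimal classifiers. Within each domain, each exceeds that domain's Bayes risk by an amount in $[0,1]$ whose mean is about $\Delta$. The difference of their risks therefore has variance at most about $2\Delta$ across domains. Label noise enters only through sampling within domains.

\section{Minimax Rates}

Our main result makes this variance calculation into a sharp risk bound.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every class $\cF$ of dimension $v$ there is a learner with the following property. For every problem, all $N,n\ge1$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,
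\[
R(\widehat f)-\RF\le C\left(\sqrt{\frac{\Delta\,\tau}{N}}+\sqrt{\frac{\Rf\,\tau}{Nn}}+\frac{\tau}{N}\right),
\qquad \tau=v+\log\frac1\delta .
\]
The learner does not use $\Delta$, $\Rf$ or $\delta$, and it is deterministic when $K=2$.
\end{theorem}

Section~\ref{sec:learner} outlines the learner, and Appendix~\ref{app:upper} completes the proof. For $n=1$, the two square roots combine into $\sqrt{\RF\,\tau/N}$, the rate of \citet{mqz}. If the domains have unequal sample sizes, the theorem applies with $n$ equal to the smallest of them.

\begin{remark}
The learner cannot be tuned by estimating $\Delta$. For any $N$ and $n$, problems with $\Delta=0$ and $\Delta=1/2$ can generate almost identically distributed training sets (Appendix~\ref{app:example}).
\end{remark}

For the converse, recall that the Natarajan dimension of $\cF$ is the largest number of points that can each be given two distinct labels so that $\cF$ realizes every choice between them. Call $\cF$ \emph{nontrivial} if this dimension is at least $2$. For $K=2$ this means $v\ge2$.

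\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\cF$ be nontrivial, $\Delta_0,\rho_0\in[0,1]$, $N,n\ge1$ and $0<\delta\le1/20$. For every learner, possibly randomized, there is a problem with
\[
\RF=\Rd,\qquad \Rd-\Rf\le\Delta_0,\qquad \Rf\le\rho_0,
\]
on which, with probability greater than $\delta$,
\[
R(\widehat f)-\Rd\ge c\min\left\{1,\ \sqrt{\frac{\Delta_0\tau}{N}}+\sqrt{\frac{\rho_0\tau}{Nn}}+\frac{\tau}{N}\right\}.
\]
\end{theorem}

See Appendix~\ref{app:lower} for the proof. The hard problems are well specified, so the first term is caused by posterior drift alone.

\subsection{Domains vs.\ Examples}

Solving the two bounds for $N$ answers the question in the introduction.

\begin{corollary}[Number of Domains]\label{cor:domains}
In the setting of Theorem~\ref{thm:lower}, let $0<\varepsilon<c$. The least $N$ for which some learner has excess risk at most $\varepsilon$ with probability at least $1-\delta$, on every problem with $\Delta\le\Delta_0$ and $\Rf\le\rho_0$, satisfies
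\[
N\asymp\tau\left(\frac1\varepsilon+\frac{\Delta_0}{\varepsilon^2}+\frac{\rho_0}{n\varepsilon^2}\right).
\]
\end{corollary}

Examples can thus replace domains, at a fixed order of $Nn$, until $n$ reaches $\rho_0/(\Delta_0+\varepsilon)$. Further examples save at most a constant factor in the number of domains.

\subsection{Statistical Gain Under Posterior Drift}

Compare a domain-agnostic class containing $f^*_{\mathrm{pool}}$ with a domain-informed class containing $f^*_{\mathrm{DI}}$. Their residual drifts are $\Rp-\Rf$ and $\Rd-\Rf$, which differ by exactly the decision-theoretic gain $\Rp-\Rd$. Metadata therefore has a second benefit: each unit by which it lowers the Bayes risk is also removed from $\Delta$ in Corollary~\ref{cor:domains}. This must be weighed against any increase in the dimension of the class. If the input and metadata determine each domain's Bayes label, the term $\Delta/\varepsilon^2$ disappears.

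\subsection{Rate Under UBC}

The \emph{universal Bayes classifier} (UBC) condition of \citet{zhu} requires the three Bayes classifiers to agree. The input distribution and the noise level may still vary arbitrarily across domains.

\begin{corollary}
Under UBC, if $f^*_{\mathrm{pool}}\in\cF$, then with probability at least $1-\delta$,
\[
R(\widehat f)-\Rp\lesssim\frac\tau N+\sqrt{\frac{\Rp\,\tau}{Nn}}.
\]
\end{corollary}

Hence order $v/\varepsilon$ domains with $1/\varepsilon$ examples each suffice, with no margin assumption. At a constant noise level, both bounds recalled in the introduction ask for order $v/\varepsilon^2$ domains. The corollary is sharp, because for a domain-agnostic class and $\Delta_0=0$ the problems constructed for Theorem~\ref{thm:lower} satisfy UBC.

\subsection{Is DI-ERM Optimal?}\label{sec:erm}

\begin{proposition}[Rate of DI-ERM]\label{prop:erm}
Let $\tau'=v\log(e+N/v)+\log(1/\delta)$. With probability at least $1-\delta$, the excess risk of DI-ERM is at most
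\[
C\left(\sqrt{\frac{\Delta\,\tau'}{N}}+\sqrt{\frac{\Rf\,\tau}{Nn}}+\frac{\tau'}{N}\right).
\]
\end{proposition}

The proof (Appendix~\ref{app:erm}) is much shorter than that of Theorem~\ref{thm:upper}, most of which is devoted to removing the logarithm.

Some logarithmic loss is unavoidable for DI-ERM. For $Cv\log(N/v)/N\le L\le1/C$, \citet[Theorem~2]{hlz} construct a binary class of VC dimension $v$ with the following property. For every learner that outputs a member of the class, there is a distribution with best risk at most $L$ on which, given $N$ iid examples, its excess risk is at least $c\sqrt{Lv\log(1/L)/N}$ with probability at least $1/16$. Regard each labeled example as a domain concentrated on that example. Then $\Rf=0$ and $\Delta\le L$, and the same lower bound holds for every $n$.

\section{The Learner}\label{sec:learner}

A vote among $K+1$ independent DI-ERMs first gives a classifier $g$ with $R(g)-\Rf\lesssim\Delta+\Rf/n+\tau/N$. It remains to decide where to change $g$. The benefit of a change is a signed measure $\lambda$, which the data estimate without bias. We show that $\lambda=2U-V$, where the measure $V$ bounds the variance contributed by one domain and $U$ has total mass $\lesssim\Delta+\Rf/n+\tau/N$. Neither measure is observable, so the learner uses only estimates of $\lambda$.

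ERM incurs no logarithm on a region whose $V$-mass is of this small order. The learner finds such a region in three stages.
\begin{itemize}
\item It discards a candidate change when that candidate offers no visible benefit outside one already kept. The survivors are separated in a hidden measure of small mass, so there are few of them.
\item It intersects survivors from independent samples. One of these intersections has small $V$-mass and contains a nearly optimal change.
\item It merges the candidates by exponential weights, rewarding each only for benefit that is not yet covered. This avoids having to identify the right candidate.
\end{itemize}

\section{Conclusions}

The gap $\Rd-\Rf$ plays the role for domains that the best achievable error plays for examples in agnostic learning. Together with $\Rf$, it determines the minimax rate of well-specified DG up to constants.

Our constants depend on $K$, and the learner is not computationally efficient. The lower bound uses domains with very different input distributions, so assumptions on those distributions may permit faster rates. We also leave open the sharp rate when the domains have very unequal sample sizes.

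\appendix

\section{A Simple Example of Unobservable Drift}\label{app:example}

\begin{example}
Let $K=2$, let $M$ be constant, and let $X$ be uniform on $J$ points in every domain. In the first problem there is one domain, whose labels are fair coins. Here $\Rf=1/2$ and $\Delta=0$. In the second, each domain labels the points by its own uniformly random function. Here $\Rf=0$ and $\Delta=1/2$. The two training sets can be coupled to agree unless an input repeats within a domain. Their total variation distance is therefore at most $Nn^2/J$, which is arbitrarily small for large $J$.
\end{example}

\section{Proofs}

Until Appendix~\ref{app:lower}, $\tau$ is an arbitrary real number with $\tau\ge v$. An event holds \emph{with high probability} (whp) if it fails with probability at most $Ce^{-\tau}$. No learner below depends on $\tau$, so the stated results follow by taking $\tau=v+\log(C/\delta)$. A \emph{fold} is a group of $T$ training domains, and $s=\tau/T$. For a measure $Q$ we write $Q(\phi)=\int\phi\,dQ$, and $|Q|$ for its total mass. All classes of sets are countable.

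We use four standard facts. Here $\cA$ has VC dimension at most $v$, and $t\ge1$.
\begin{itemize}
\item[(F1)] Let $P_J$ be the empirical measure of $J$ iid draws from $P$, and let $\beta\in(0,1]$ and $\omega>0$. If $\beta^2\omega J\ge C(v\log(e+1/\omega)+t)$, then with probability at least $1-e^{-t}$, all $A\in\cA$ satisfy $|P_J(A)-P(A)|\le\beta(P(A)+\omega)$ \citep{lls}. For $\omega\ge1/2$ this follows from the usual uniform bound $C\sqrt{(v+t)/J}$.
\item[(F2)] For a probability measure $P$ and $x\in(0,1]$, a subfamily of $\cA$ whose pairwise symmetric differences have $P$-mass above $x$ has at most $e(v+1)(2e/x)^v$ members \citep{haussler}.
\item[(F3)] For points $w_1,\dots,w_J$, weights $b_j\in[0,1]$ and independent fair signs $\sigma_j$, we have $\sup_{A\in\cA}|\sum_j\sigma_jb_j\one_A(w_j)|\le C\sqrt{J(v+t)}$ with probability at least $1-e^{-t}$. This combines the chaining bound, contraction and bounded differences \citep[Section~3]{bbl}.
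\item[(F4)] By Bernstein's inequality, an average of $T$ iid variables in $[0,1]$ with mean $x$ is whp at most $C(x+s)$.
\end{itemize}

\subsection{Two Lemmas on Random Measures}

In this subsection, $Q_1,\dots,Q_T$ are iid random nonnegative measures of mass at most $1$. Their mean is $Q$ and their average is $\bar Q$. The class $\cA$ has VC dimension at most $v$.

\begin{lemma}[Relative Deviation]\label{lem:dev}
For $\beta\in(0,1]$ and $t\ge1$, with probability at least $1-e^{-t}$, every $A\in\cA$ satisfies
\[
|\bar Q(A)-Q(A)|\le\beta Q(A)+\frac{C}{\beta T}\left(v\log\Big(e+\frac{\beta^2T|Q|}{v}\Big)+t\right).
\]
\end{lemma}

\begin{proof}
First suppose that each $Q_i$ is either zero or a unit point mass. The number $J$ of points is binomial with mean $T|Q|$, and given $J$ they are iid from $P=Q/|Q|$. If $T|Q|\le t$, then $J\le Ct$ with probability at least $1-e^{-t}$, and the claim is immediate.

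Otherwise, with probability at least $1-2e^{-t}$, we have $|J-T|Q||\le C\sqrt{T|Q|t}$ and hence $J\le CT|Q|$. On this event,
\[
|\bar Q(A)-Q(A)|\le\frac JT|P_J(A)-P(A)|+C\sqrt{\frac{Q(A)t}{T}},
\]
where the first term is zero if $J=0$. Bound that term by (F1) with $\omega=C(v\log(e+\beta^2J/v)+t)/(\beta^2J)$. The second term is at most $\beta Q(A)+Ct/(\beta T)$. Rescaling $\beta$ and $t$ by constants proves this case.

In general, given $Q_i$, let $Q_i'$ be zero with probability $1-|Q_i|$, and otherwise a unit mass at a point drawn from $Q_i/|Q_i|$. Then $\bar Q=\E[\bar Q'\mid Q_1,\dots,Q_T]$. The functional
\[
\Phi(\mu)=\sup_{A\in\cA}\big(|\mu(A)-Q(A)|-\beta Q(A)\big)_+
\]
is convex, so $\|\Phi(\bar Q)\|_{L_t}\le\|\Phi(\bar Q')\|_{L_t}$ by Jensen's inequality. Integrating the tail bound from the first case bounds the latter norm by the last term in the statement. Markov's inequality finishes the proof.
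\end{proof}

The next lemma extends the overlap bound of \citet{rz} to random measures and to sets of nonzero empirical mass.

\begin{lemma}[Overlap]\label{lem:overlap}
Let $A_1$ be a random member of $\cA$, possibly dependent on $\bar Q$, and let $A_2$ be an independent copy of $A_1$. If $\bar Q(A_1)\le a$ whp for a number $a\ge0$, then $Q(A_1\cap A_2)\lesssim a+s$ whp.
\end{lemma}

\begin{proof}
Replace $A_1$ by $\emptyset$ when $\bar Q(A_1)>a$, and treat the copy in the same way. We may then assume that $\bar Q(A_1)\le a$ always.

Let $\mathcal E$ be an event of probability $p>0$. Put
\[
\psi(w)=\PP(w\in A_1\mid\mathcal E),\qquad \omega=a+\frac{v+\log(1/p)}{T}.
\]
Fix $u\in(0,1)$ and the deterministic set $B=\{\psi>u\}$. Lemma~\ref{lem:dev} with $\beta=1/2$, applied to the measures restricted to $B$, gives
\[
Q(A_1\cap B)\le2a+\frac CT\Big(v\log\big(e+TQ(B)/v\big)+\zeta\Big)
\]
for a variable $\zeta\ge0$ with $\PP(\zeta>t)\le e^{-t}$ for all $t\ge1$. This tail bound implies $\E[\zeta\mid\mathcal E]\le2+\log(1/p)$. Take expectations given $\mathcal E$ and use $\log(e+x)\le1+3x^{1/3}$ to obtain
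\[
uQ(B)\lesssim\omega+\omega^{2/3}Q(B)^{1/3}.
\]
Thus $Q(\psi>u)\lesssim\omega u^{-3/2}$, and
\begin{equation}\label{eq:psi}
\int\psi^{7/4}\,dQ=\frac74\int_0^1u^{3/4}Q(\psi>u)\,du\lesssim\omega .
\end{equation}

Let $q=\lceil\tau\rceil$. For $0\le j\le q$, define
\[
p_j(w_1,\dots,w_j)=\PP(w_1,\dots,w_j\in A_1),\qquad \theta_j=\frac74+\frac j{4q},\qquad I_j=\int p_j^{\theta_j}\,dQ^{\otimes j},
\]
with $p_0=I_0=1$. Apply \eqref{eq:psi} to $\mathcal E=\{w_1,\dots,w_j\in A_1\}$, for which $p_{j+1}=p_j\psi(w_{j+1})$. Since $\log(1/p)\le4qp^{-1/(4q)}$,
\[
I_{j+1}\le C\int p_j^{\theta_{j+1}}\Big(a+\frac{v+\log(1/p_j)}{T}\Big)dQ^{\otimes j}\le C\Big(a+\frac{v+4q}{T}\Big)I_j .
\]
By independence, $\E[Q(A_1\cap A_2)^q]=I_q\le(C(a+s))^q$. Markov's inequality gives the claim.
\end{proof}

\subsection{Signed Observations}

A \emph{signed model} on a space $\Omega$ consists of iid blocks, one per domain. Each block has a latent variable $\Theta$, and contains $n$ pairs $(W,\xi)\in\Omega\times\{-1,0,1\}$ that are iid given $\Theta$. Block $i$ defines the signed measure
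\[
\hl_i(\phi)=\frac1n\sum_{j=1}^n\xi_{ij}\phi(W_{ij}).
\]
Let $\lambda=\E\hl_i$, and let $\hl$ be the average of the $\hl_i$ over a fold.

Write $p_\pm=\PP(\xi=\pm1\mid\Theta,W)$ and $p_0=\min\{p_+,p_-\}$. Define nonnegative measures by
\[
\mu_\pm(\phi)=\E[(p_\pm-p_0)\phi(W)],\qquad \mu_0(\phi)=\E[p_0\phi(W)],
\]
\[
U=\mu_++\frac{\mu_0}{n},\qquad V=\mu_++\mu_-+\frac{2\mu_0}{n}.
\]
Then $\lambda=\mu_+-\mu_-=2U-V$. Set
\[
\Lambda=|U|+s,\qquad r=\sqrt{\Lambda s},
\]
so that $s\le r\le\Lambda$. For every $\phi:\Omega\to[0,1]$,
\begin{equation}\label{eq:var}
V(\phi)\le2\Lambda-\lambda(\phi),\qquad \E[\hl_i(\phi)^2]\le V(\phi).
\end{equation}
The first inequality follows from $\lambda=2U-V$. For the second, conditional independence and Jensen's inequality give
\begin{align*}
\E[\hl_i(\phi)^2]&=\tfrac1n\E[\xi^2\phi(W)^2]+(1-\tfrac1n)\,\E\big[\E[\xi\phi(W)\mid\Theta]^2\big]\\
&\le\tfrac1n(\mu_++\mu_-+2\mu_0)(\phi)+(1-\tfrac1n)(\mu_++\mu_-)(\phi)=V(\phi).
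\end{align*}

For the analysis, give each pair a hidden type. Given $(\Theta,W)$, it is \emph{positive} with probability $p_+-p_0$, \emph{negative} with probability $p_--p_0$, a \emph{coin} with probability $2p_0$, and \emph{null} otherwise. In these four cases $\xi$ is $1$, $-1$, a fair sign and $0$. This reproduces the law of $\xi$, so types can be attached to given data by sampling them from their conditional law. Splitting $\hl$ by type gives
\begin{equation}\label{eq:types}
\hl=\hmu_+-\hmu_-+\hnu .
\end{equation}
Here $\hnu$ is the contribution of the coins, and $\hmu_\pm$ is an average of $T$ iid nonnegative measures with mass at most $1$ and mean $\mu_\pm$.

By (F4), the number $J$ of coins in a fold satisfies $J\lesssim nT(|\mu_0|+s)$ whp. Condition on everything except their signs and apply (F3). For a fixed $b:\Omega\to[0,1]$ and a class $\cA$ of VC dimension $\lesssim v$, we obtain whp
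\begin{equation}\label{eq:noise}
\sup_{A\in\cA}|\hnu(b\one_A)|\lesssim\frac{\sqrt{J\tau}}{nT}\lesssim\sqrt{\frac{s|\mu_0|}{n}}+s\le2r .
\end{equation}

\begin{lemma}[ERM on a Small Region]\label{lem:local}
Fix $b:\Omega\to[0,1]$ and a class $\cA\ni\emptyset$ of VC dimension $\lesssim v$. Suppose that either (a) $V(b)\lesssim\Lambda\tau/v$, or (b) $b=1$ and $\cA$ is totally ordered by inclusion. Then whp, every $A\in\cA$ satisfies
\begin{equation}\label{eq:local}
|\hl(b\one_A)-\lambda(b\one_A)|\le\tfrac12\max\{0,-\lambda(b\one_A)\}+Cr ,
\end{equation}
and every maximizer $\widehat A$ of $\hl(b\one_A)$ over $\cA$ satisfies $\lambda(b\one_{\widehat A})\ge\sup_{A\in\cA}\lambda(b\one_A)-Cr$.
\end{lemma}

\begin{proof}
Take $\beta=r/(4\Lambda)\le1/4$, so that $s/\beta=4r$ and $\beta^2T\Lambda\le\tau$.

In case (a), apply Lemma~\ref{lem:dev} to the measures $b\,\hmu_\pm$ with $t=\tau$. Its logarithmic term is at most $Cv\log(e+C\tau^2/v^2)\lesssim\tau$. By \eqref{eq:types} and \eqref{eq:noise}, the left side of \eqref{eq:local} is at most $\beta V(b\one_A)+Cr$.

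In case (b), for each integer $l\ge0$ let $B_l$ be the union of the sets $A\in\cA$ with $V(A)\le2^l\Lambda$. The sets are nested, so $V(B_l)\le2^l\Lambda$. Apply Lemma~\ref{lem:dev} to $\hmu_\pm$ restricted to $B_l$, with VC dimension $1$ and $t=\tau+l$, and take a union bound over $l$. Together with \eqref{eq:noise}, this bounds the left side of \eqref{eq:local} by $\beta V(A)+C(l+1)r$, where $l$ is the least index with $V(A)\le2^l\Lambda$. If $l\ge1$, then $\beta V(A)\ge2^{l-3}r$. Hence $C(l+1)r\le\beta V(A)+C'r$ for a constant $C'$.

In both cases the deviation is at most $2\beta V(b\one_A)+Cr$, and \eqref{eq:var} gives \eqref{eq:local}.

Finally, let $y=\sup_A\lambda(b\one_A)\ge0$ and $x=\lambda(b\one_{\widehat A})$. Two uses of \eqref{eq:local} give $x+\frac12\max\{0,-x\}\ge y-2Cr$. This implies $x\ge y-4Cr$ for either sign of $x$.
\end{proof}

\subsection{Learning From Signed Observations}

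\begin{proposition}\label{prop:signed}
Let $\cH\ni\emptyset$ be a class of subsets of $\Omega$ with VC dimension at most $v$. There is a deterministic procedure, using only $\cH$, $v$ and six folds of observations, that returns a subset $A_{\mathrm{out}}$ of some member of $\cH$ such that whp
\[
\lambda(A_{\mathrm{out}})\ge\sup_{H\in\cH}\lambda(H)-Cr .
\]
\end{proposition}

We first describe the procedure. In each step, $\hl$ refers to the fold in use.

\paragraph{Step 1: nets (folds 1 and 2).}
For an integer $j\ge1$, say that $H'$ \emph{$j$-covers} $H$ if
\[
\hl\big((H\setminus H')\cap H''\big)\le j/T\qquad\text{for all }H''\in\cH\cup\{\Omega\}.
\]
Choose one representative for each of the finitely many traces of $\cH$ on the fold. Scan them in nonincreasing order of $\hl$, and keep a set unless a set kept earlier $j$-covers it. Every $H\in\cH$ is then $j$-covered by a kept set $H'$ with $\hl(H')\ge\hl(H)$. Let $\cN_j^1$ and $\cN_j^2$ be the families kept on folds 1 and 2.

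\paragraph{Step 2: a prior (fold 3).}
For each $j$ and each $(H',H'')\in\cN_j^1\times\cN_j^2$, choose $H\in\cH$ maximizing $\hl(H'\cap H''\cap H)$, and put this triple intersection in a list $\mathcal L_j$. Define the distribution
\[
\pi=\tfrac12\mathrm{Unif}(\{\emptyset\})+\sum_{j\ge1}2^{-j-1}\mathrm{Unif}(\mathcal L_j).
\]

\paragraph{Step 3: a weighted region (fold 4).}
Start from the function $c_1=1$ on $\Omega$. For $i=1,\dots,T+1$, put
\[
G_i(A)=\sum_{i'<i}\hl_{i'}(c_{i'}\one_A),\qquad S_i=\log\sum_A2\pi(A)e^{G_i(A)/2}.
\]
In round $i\le T$, let $\pi_i$ be the distribution proportional to $\pi(A)e^{G_i(A)/2}$. Let the \emph{level} $l_i$ be the least integer $l\ge0$ with $\max_{i'\le i}S_{i'}\le8v2^l$. Set
\[
\phi_i=c_i\sum_A\pi_i(A)\one_A,\qquad \alpha_i=2^{l_i}/T,\qquad c_{i+1}=c_i-\alpha_i\phi_i .
\]
The output of this step is $b=1-\frac1T\sum_{i=1}^Tc_i$.

We have $S_1=\log2$, and $S_i\ge0$ because $\pi(\emptyset)\ge1/2$. By induction, $0\le c_i\le1$ and $|S_{i+1}-S_i|\le1/2$. Indeed, these bounds for the earlier rounds give $\max_{i'\le i}S_{i'}\le T$, which forces $\alpha_i\le1$. Consequently,
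\begin{equation}\label{eq:budget}
0\le b\le1-c_{T+1}=\sum_{i=1}^T\alpha_i\phi_i\le1 .
\end{equation}

\paragraph{Step 4: selection and rounding (folds 5 and 6).}
On fold 5, let $\widehat A$ maximize $\hl(b\one_A)$ over intersections of three members of $\cH$. On fold 6, let $A_{\mathrm{out}}$ maximize $\hl$ over the sets $\{b\one_{\widehat A}>u\}$ with $u\in[0,1]$ rational.

\begin{proof}[Proof of Proposition~\ref{prop:signed}]
Fix $H^\circ\in\cH$ with $\lambda(H^\circ)\ge\max\{0,\sup_{\cH}\lambda-s\}$. By \eqref{eq:var}, $V(H^\circ)\le2\Lambda$. Let $\cA$ consist of all Boolean combinations of three members of $\cH$. By Sauer's lemma, its VC dimension is $\lesssim v$. We analyze each step conditionally on the success of the preceding ones.

\medskip\noindent\emph{Step 1.}
By \eqref{eq:noise}, (F4) and Lemma~\ref{lem:local}(a), there is a constant $C_1\ge1$ such that whp, on each of the first two folds,
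\[
\sup_{A\in\cA}|\hnu(A)|\le C_1r,\qquad |\hmu_+|\le C_1\Lambda,
\]
and \eqref{eq:local} holds over $\cA$ with weight $\one_{H^\circ}$. Fix the deterministic index $j=\lceil2C_1Tr\rceil$. Since $Tr\ge\tau\ge1$, we have $j\lesssim Tr$.

Suppose $H'$ is kept before $H$ in $\cN_j^1$. By \eqref{eq:types}, for some $H''$,
\[
2C_1r<\hl\big((H\setminus H')\cap H''\big)\le\hmu_+(H\setminus H')+C_1r .
\]
Thus $\hmu_+(H\triangle H')>(r/\Lambda)|\hmu_+|$. The same holds on fold 2, and (F2) gives
\begin{equation}\label{eq:size}
\log|\cN_j^1|+\log|\cN_j^2|\lesssim v\Lambda/r\le\tau\Lambda/r=Tr .
\end{equation}

Let $H_1$ be the first member of $\cN_j^1$ that $j$-covers $H^\circ$ and has $\hl(H_1)\ge\hl(H^\circ)$. Define $H_2$ from fold 2 in the same way. These sets are iid, and they are used only in the analysis. By \eqref{eq:local}, $\hl(H^\circ)\ge-Cr$. Hence on fold 1,
\[
\hmu_-(H_1)=\hmu_+(H_1)+\hnu(H_1)-\hl(H_1)\lesssim\Lambda .
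\]
Put $B=H_1\cap H_2$. Lemma~\ref{lem:overlap} gives $\mu_-(B)\lesssim\Lambda$ whp, and so
\begin{equation}\label{eq:B}
V(B)\le\mu_-(B)+2|U|\lesssim\Lambda .
\end{equation}
The set $H^\circ\setminus B$ is the disjoint union of $H^\circ\setminus H_1$ and $(H^\circ\setminus H_2)\cap H_1$. By the covering property, the first has empirical value at most $j/T$ on fold 1, and the second has empirical value at most $j/T$ on fold 2. Both belong to $\cA$ and lie inside $H^\circ$. Therefore \eqref{eq:local} gives
\begin{equation}\label{eq:lost}
\lambda(H^\circ\setminus B)\le Cr .
\end{equation}

\medskip\noindent\emph{Step 2.}
Let $A^\circ\in\mathcal L_j$ be the set produced from the pair $(H_1,H_2)$. By \eqref{eq:B}, Lemma~\ref{lem:local}(a) applies to the class $\cH$ with weight $\one_B$. Combining it with \eqref{eq:size}--\eqref{eq:lost}, we obtain whp
\begin{equation}\label{eq:comp}
\lambda(A^\circ)\ge\lambda(H^\circ)-Cr,\qquad V(A^\circ)\lesssim\Lambda,\qquad \log\frac1{\pi(A^\circ)}\lesssim Tr .
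\end{equation}

\medskip\noindent\emph{Step 3.}
We prove that whp
\begin{equation}\label{eq:region}
V(b)\lesssim\Lambda\tau/v,\qquad \lambda\big((1-b)\one_{A^\circ}\big)\le Cr .
\end{equation}
The quantities $S_i$, $c_i$, $\pi_i$, $\phi_i$ and $l_i$ are determined before block $i$ is seen. Let $\E_i$ denote expectation given the earlier data. By \eqref{eq:var} and $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_ie^{S_{i+1}-S_i}=\sum_A\pi_i(A)\,\E_ie^{\hl_i(c_i\one_A)/2}\le1+\tfrac12\lambda(\phi_i)+\tfrac14V(\phi_i)\le e^{U(\phi_i)-V(\phi_i)/4}.
\]
Thus $\exp\big(S_i-\sum_{i'<i}(U-V/4)(\phi_{i'})\big)$ is a positive supermartingale.

The levels are nondecreasing. Since $S_i$ moves by at most $1/2$ per round, no level is skipped. If level $l$ is reached, its first round $i_l$ is a stopping time and $S_{i_l}\le5v2^l$. Apply Ville's maximal inequality from time $i_l$ with failure probability $e^{-\tau-l}$, and take a union bound over $l$. Since $l\le v2^l$, whp
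\begin{equation}\label{eq:ville}
S_i+\frac14\sum_{i_l\le i'<i}V(\phi_{i'})\le6v2^l+\tau+\sum_{i_l\le i'<i}U(\phi_{i'})
\end{equation}
for every level $l$ that is reached and all $i_l\le i\le T+1$.

Let $l^*$ be the least integer $l\ge0$ with $v2^l\ge\max\{\tau,\sqrt{T\Lambda v}\}$. As $\tau\ge v$,
\begin{equation}\label{eq:level}
v2^{l^*}\le2\max\{\tau,\sqrt{T\Lambda v}\}\le2Tr .
\end{equation}
By \eqref{eq:budget}, the sum of $U(\phi_i)$ over the rounds at level $l^*$ is at most $T\Lambda2^{-l^*}\le v2^{l^*}$. So after any round at level $l^*$, \eqref{eq:ville} shows that the next value of $S_i$ is at most $8v2^{l^*}$. The level therefore never exceeds $l^*$, and
\begin{equation}\label{eq:S}
S_{T+1}\le8v2^{l^*}+\tfrac12\lesssim Tr .
\end{equation}

Now use \eqref{eq:ville} just after the last round of each level. Drop $S_i\ge0$, multiply by $4\cdot2^l/T$, and sum over levels. By \eqref{eq:budget} and \eqref{eq:level},
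\[
V(b)\le\sum_i\alpha_iV(\phi_i)\le4|U|+\frac4T\sum_{l\le l^*}2^l(6v2^l+\tau)
\lesssim\Lambda+\frac{v4^{l^*}}{T}\lesssim\Lambda+\frac{\tau^2}{vT}\lesssim\frac{\Lambda\tau}{v}.
\]
This is the first half of \eqref{eq:region}.

For the second half, the definition of $S_{T+1}$, together with \eqref{eq:comp} and \eqref{eq:S}, gives
\[
G_{T+1}(A^\circ)\le2S_{T+1}+2\log(1/\pi(A^\circ))\le CTr .
\]
Take $\beta=r/\Lambda\le1$. By \eqref{eq:var},
\[
\E_i\exp\big(-\beta\hl_i(c_i\one_{A^\circ})\big)\le\exp\big(-\beta\lambda(c_i\one_{A^\circ})+\beta^2V(A^\circ)\big).
\]
Iterating this inequality and applying Markov's inequality yields, whp,
\[
\lambda\big((1-b)\one_{A^\circ}\big)=\frac1T\sum_{i=1}^T\lambda(c_i\one_{A^\circ})\le\frac{G_{T+1}(A^\circ)}{T}+\beta V(A^\circ)+\frac s\beta\le Cr .
\]

\medskip\noindent\emph{Step 4.}
By Lemma~\ref{lem:local}(a), \eqref{eq:region} and \eqref{eq:comp}, whp
\[
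\lambda(b\one_{\widehat A})\ge\lambda(b\one_{A^\circ})-Cr\ge\lambda(H^\circ)-Cr .
\]
Moreover, $\lambda(b\one_{\widehat A})=\int_0^1\lambda(\{b\one_{\widehat A}>u\})\,du$. The integrand is right-continuous, so its supremum over rational $u$ is at least $\lambda(b\one_{\widehat A})$. The level sets are nested and include $\emptyset$. Lemma~\ref{lem:local}(b) therefore gives $\lambda(A_{\mathrm{out}})\ge\lambda(H^\circ)-Cr$ whp. Finally, $A_{\mathrm{out}}\subseteq\widehat A$, which lies in a member of $\cH$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first separate drift from label noise in the training error.

\begin{lemma}[DI-ERM on One Fold]\label{lem:erm}
One can attach to the domains of a fold iid random nonnegative measures $Q_i$ on $\cZ\times\cY$, of mass at most $1$, with two properties. Their mean satisfies $KQ(\Gamma_f)=R(f)-\Rf$ for every classifier $f$. The DI-ERM $\widetilde f$ of the fold satisfies, whp,
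\[
\bar Q(\Gamma_{\widetilde f})\le\inf_{f\in\cF}\bar Q(\Gamma_f)+C\Big(\sqrt{s\Rf/n}+s\Big).
\]
\end{lemma}

\begin{proof}
For each label $k$, consider the signed model with
\[
\Theta=(D,M),\qquad W=Z,\qquad \xi=\one\{Y=f^*_{\mathrm{full}}(X,D)\}-\one\{Y=k\}.
\]
It is used only in the analysis. It has no negative pairs, and it satisfies $p_+-p_0=\eta_*-\eta_k$ and $p_0\le1-\eta_*$. In particular, $|\mu_0|\le\Rf$.

Let $Q_i$ place mass $1/(Kn)$ at $(Z_{ij},k)$ whenever example $(i,j)$ is positive in the $k$th model. The identity for $Q$ follows from \eqref{eq:regret}. Write $\widehat R$ for the training error on the fold, and $\hnu^k$ for the coin part of the $k$th model. By \eqref{eq:types},
\[
\widehat R(f)-\widehat R(f^*_{\mathrm{full}})=K\bar Q(\Gamma_f)+\sum_{k=1}^K\hnu^k(\{z:f(z)=k\}).
\]
For each $k$, the sets $\{f=k\}$ with $f\in\cF$ have VC dimension at most $v$. By \eqref{eq:noise}, the last sum is whp at most $C(\sqrt{s\Rf/n}+s)$ in absolute value, uniformly over $\cF$. The claim follows because $\widetilde f$ minimizes the left side.
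\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound is trivial if $N<K+7$. Otherwise, form $K+7$ folds of $T=\lfloor N/(K+7)\rfloor$ domains each.

Run DI-ERM separately on the first $K+1$ folds to obtain $f_1,\dots,f_{K+1}$, and let $g$ be their plurality vote. Fix $f^\circ\in\cF$ with $R(f^\circ)\le\RF+s$. By (F4), $\bar Q(\Gamma_{f^\circ})\lesssim\Delta+s$ whp. Lemma~\ref{lem:erm} then shows that each $f_a$ satisfies $\bar Q(\Gamma_{f_a})\lesssim\Delta+\Rf/n+s$ whp on its own fold. At every $z$, at least two of the $K+1$ classifiers predict $g(z)$. Hence, by Lemma~\ref{lem:overlap}, whp
\begin{equation}\label{eq:anchor}
R(g)-\Rf=KQ(\Gamma_g)\le K\sum_{a<a'}Q(\Gamma_{f_a}\cap\Gamma_{f_{a'}})\lesssim\Delta+\frac{\Rf}{n}+s .
\end{equation}

Condition on such a $g$, and let $\Omega=\{(z,k):k\ne g(z)\}$. For each example in the remaining six folds, independently draw $Y'$ uniformly from $\cY\setminus\{g(Z)\}$. This needs no randomness when $K=2$. Put
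\[
\Theta=(D,M),\qquad W=(Z,Y'),\qquad \xi=\one\{Y=Y'\}-\one\{Y=g(Z)\}.
\]
This is a signed model whose pairs the learner can compute. It has $p_+=\eta_{Y'}$ and $p_-=\eta_{g(Z)}$. Thus $p_+-p_0\le\eta_*-\eta_{g(Z)}$. Since $Y'\ne g(Z)$, we also have $p_0\le1-\eta_*$. By \eqref{eq:regret} and \eqref{eq:anchor},
\[
\Lambda\le R(g)-\Rf+\frac{\Rf}{n}+s\lesssim\Delta+\frac{\Rf}{n}+s .
\]

Let $\cH=\{\Gamma_f\cap\Omega:f\in\cF\}\cup\{\emptyset\}$, which has VC dimension at most $v+1$. If $A$ is a subset of a member of $\cH$, then for each $z$ there is at most one $k$ with $(z,k)\in A$. Let $g_A(z)$ be this $k$ if it exists, and $g(z)$ otherwise. Then
\[
R(g)-R(g_A)=(K-1)\lambda(A),\qquad g_{\Gamma_f\cap\Omega}=f .
\]
Apply Proposition~\ref{prop:signed} with $v+1$ and $\tau+1$ in place of $v$ and $\tau$, and return $\widehat f=g_{A_{\mathrm{out}}}$. Whp,
\[
R(\widehat f)-\RF\le(K-1)\Big(\sup_{H\in\cH}\lambda(H)-\lambda(A_{\mathrm{out}})\Big)\lesssim\sqrt{\Big(\Delta+\frac{\Rf}{n}+s\Big)s}.
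\]
Since $s\asymp\tau/N$, this is the stated bound. The construction used only the data and $\cF$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:erm}}\label{app:erm}

\begin{proof}
Use one fold with $T=N$. Put $s'=s+v\log(e+N/v)/N$, and fix $f^\circ\in\cF$ with $R(f^\circ)\le\RF+s$. For any fixed $\beta\le1/2$, Lemmas~\ref{lem:dev} and~\ref{lem:erm} give, whp,
\[
(1-\beta)Q(\Gamma_{\widetilde f})\le(1+\beta)Q(\Gamma_{f^\circ})+\frac{Cs'}{\beta}+C\sqrt{s\Rf/n}.
\]
Since $KQ(\Gamma_{f^\circ})\le\Delta+s$, it follows that
\[
R(\widetilde f)-\RF\lesssim\beta(\Delta+s)+s'/\beta+\sqrt{s\Rf/n}.
\]
Take $\beta=\frac12\sqrt{s'/(\Delta+s')}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We use two versions of the classical hypercube construction \citep[Chapter~14]{dgl}. Let the Natarajan dimension of $\cF$ be $q+1\ge2$. Take points $z_a=(x_a,m_a)$, $0\le a\le q$, that witness it, and call the two labels at each point $+1$ and $-1$. The graph dimension is at most a universal constant times $\log K$ times the Natarajan dimension \citep{bchl}, so $q\gtrsim v$. Set
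\[
\kappa=\min\left\{\frac12,\ \frac{\max\{q,\log(1/\delta)\}}{8N}\right\}\gtrsim\min\Big\{1,\frac\tau N\Big\}.
\]

Fix $p,\beta\in(0,1]$ and $\sigma\in\{\pm1\}^q$. To generate a domain, take $a=0$ with probability $1-p$, and otherwise take $a$ uniform on $\{1,\dots,q\}$. The domain has metadata $m_a$, and all its inputs equal $x_a$. If $a=0$, all labels are $+1$. If $a\ge1$, we use one of two versions.
\begin{itemize}
\item \emph{Drift.} One sign with mean $\beta\sigma_a$ is drawn as part of the domain, and every label equals it. Then $\Rf=0$ and $\Rd=p(1-\beta)/2$. Put $n'=1$.
\item \emph{Noise.} The labels within the domain are independent signs with mean $\beta\sigma_a$. Then $\Rf=\Rd=p(1-\beta)/2$. Put $n'=n$.
\end{itemize}
Both versions satisfy \eqref{eq:ci} and $\RF=\Rd$. Let $F_\sigma$ be the fraction of indices $a\ge1$ with $\widehat f(z_a)\ne\sigma_a$. The excess risk is at least $p\beta F_\sigma$.

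Suppose that
\begin{equation}\label{eq:info}
p\min\{1,n'\beta^2\}\le\kappa .
\end{equation}
We claim that for some $\sigma$, the event $F_\sigma\ge1/10$ has probability greater than $\delta$. If $\sigma$ and $\sigma'$ differ in $h$ coordinates, the laws of the data from one domain have Hellinger affinity
\[
1-\frac{ph}{q}\Big(1-(1-\beta^2)^{n'/2}\Big)\ge1-\frac{h\kappa}{q}\ge e^{-2h\kappa/q}.
\]
Affinities multiply over independent domains. By Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$, the two error probabilities of any test between $\sigma$ and $\sigma'$ sum to at least $\frac12e^{-4Nh\kappa/q}$.

If $q\ge\log(1/\delta)$, take $h=1$. The sum is at least $\frac12e^{-1/2}>0.3$. Averaging over $\sigma$ and over coordinates gives a $\sigma$ with $\E F_\sigma\ge0.15$. Since $F_\sigma\le1$, this implies $\PP(F_\sigma\ge1/10)\ge1/18>\delta$.

If $q<\log(1/\delta)$, take $\sigma'=-\sigma$. The sum is at least $\frac12\sqrt\delta$. Since $F_\sigma+F_{-\sigma}\ge1$, under one of the two problems at least half the coordinates are wrong with probability at least $\sqrt\delta/4>\delta$. This proves the claim.

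Thus \eqref{eq:info} forces excess risk at least $p\beta/10$ with probability greater than $\delta$. Each of the following choices satisfies \eqref{eq:info} and the constraints of the theorem.
\begin{itemize}
\item Either version with $p=\kappa$ and $\beta=1$. This gives $p\beta=\kappa$.
\item If $\Delta_0>\kappa$, the drift version with $p=\Delta_0$ and $\beta=\sqrt{\kappa/\Delta_0}$. This gives $p\beta=\sqrt{\Delta_0\kappa}$.
\item If $\rho_0/n>\kappa$, the noise version with $p=\rho_0$ and $\beta=\sqrt{\kappa/(n\rho_0)}$. This gives $p\beta=\sqrt{\rho_0\kappa/n}$.
\end{itemize}
The best available choice has $p\beta=\max\{\kappa,\sqrt{\Delta_0\kappa},\sqrt{\rho_0\kappa/n}\}$, which proves the theorem.
\end{proof}

\end{document}
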